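# Undecidability of Finite Convergence of On-line BP Neural Networks with Linearly Separable Training Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct a tanh network with one hidden layer and a linearly separable training set on which finite convergence of on-line BP is undecidable at every sufficiently small constant learning rate. The patterns are presented in a periodic order, with repetitions, that depends on the learning rate. The input of the decision problem can be the initial weights alone or the order alone, and the construction tolerates small perturbations of the initial weights.

**Key words:** feedforward neural networks; on-line BP algorithms; finite convergence; linearly separable training patterns; undecidability.

**MSC(2020):** 68T07, 03D35

## 1. Introduction

The perceptron rule stops after finitely many updates on linearly separable patterns [1], and so does on-line BP for one sigmoidal neuron [2]. Gori and Maggini [3] stated a corresponding theorem for networks with a hidden layer. Shao, Wu and Yang [4] found an error in its proof. They established finite convergence under two assumptions: the output weights stay positive, and one hidden weight vector stays bounded. When the weights grow without bound, they suggest restarting. It is also known that BP can fail on separable patterns [5], and that leaky ReLU networks with a fixed output layer admit an explicit bound on the number of updates [6].

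The boundedness assumption of [4] concerns the whole future of a run. Can it be checked? In other words, can one tell a run that will stop from a run that should be restarted? We show that no algorithm can do so for one fixed tanh network and one fixed separable training set, presented in suitable periodic orders. This holds for the rule of [4] and for ordinary on-line BP. The same training set serves for all small learning rates, so the effect does not come from large steps. For rational parameters and a suitable order, even the probability of success from Gaussian initial weights is uncomputable.

The closest earlier result known to us is that of Chatziafratis, Roughgarden and Wang [7]: on-line gradient descent can encode polynomial-space computations. We borrow their idea of using the occurrence of an update as a logical gate. Abbe and Sandon [8] emulate polynomial-time learning algorithms by SGD, and Welper [9] emulates Turing machines by gradient descent, both on specially designed architectures. Here the architecture is the standard one, the patterns are separable, and a fixed number of weights supplies unbounded memory. Our output layer acts as a finite automaton, and one hidden neuron stores its counters. We use the familiar logarithmic growth of weights on separable data [10], and a ratio encoding of counters like those used for hybrid automata [11].

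Section 2 describes the algorithm and the automaton to be simulated. Section 3 proves six lemmas and then the theorem. A routine circuit construction is given in the Appendix.

## 2. Preliminaries

Let $f=\tanh$. The network has hidden weights $W_1,\dots,W_p\in\mathbb R^m$ and output weights $V=(v_1,\dots,v_p)$. For an input $U$ put
$$a_i(U)=W_i\cdot U,\qquad h(U)=(f(a_1),\dots,f(a_p)),\qquad a_0(U)=V\cdot h(U).$$
The output is $f(a_0)$. Since $f$ is odd, negating a pattern together with its target does not affect training, so we take all targets to be $1$. The training set is *linearly separable* if some vector has a positive inner product with every pattern. The error function is $\mathcal E=\frac12\sum_U(1-f(a_0(U)))^2$.

Fix a tolerance $\varepsilon\in(0,1)$, and put $M=f^{-1}(1-\varepsilon)>0$ and $\delta(a)=(1-f(a))f'(a)$. A presented pattern *fires* if its error is at least $\varepsilon$, that is, if $a_0\le M$. In that case
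$$V\leftarrow V+\eta\,\delta(a_0)h,\qquad W_i\leftarrow W_i+\eta\,\theta_i\,\delta(a_0)f'(a_i)\,U. \tag{1}$$
Otherwise nothing changes. The choice $\theta_i=v_i$ is ordinary on-line BP, and $\theta_i=1$ is the rule of [4] with $\mu=\eta$. Everything below holds for both choices.

A run *converges finitely* if it makes finitely many updates. All patterns will recur in our orders, so every pattern is then fitted within the tolerance. We shall use
$$0<\delta<2,\qquad \delta(a)/\delta(-a)=e^{-2a},\qquad e^{-2|a|}\le f'(a)\le4e^{-2|a|}. \tag{2}$$

**The automaton.** Let $\mathcal S\subset\mathbb N$ be recursively enumerable. By Minsky's theorem [12, Ch. 14], some two-counter machine, started with counters $(2^N,0)$, halts exactly when $N\in\mathcal S$. Its other instructions increment a counter, or test a counter and decrement it if it is positive.

We store the counters in six nondecreasing registers. For a large integer $X$, their *ideal values* are
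$$c_j=X4^{k_j},\qquad c_{j+3}=c_j/2\qquad(j=0,1,2),$$
and the counters are $k_1-k_0$ and $k_2-k_0$. The *query* $(j,j')$ asks whether $c_{j'}>2c_j$. A finite automaton works in rounds and has four kinds of states.

- A *copy state* $(j,j')$ drives register $j'$, making it grow a little, and poses the query $(j,j')$. It is left when the answer is yes.
- A *test state* poses the query $(0,1)$ or $(0,2)$ and branches. This tests whether a counter is positive.
- The *halting state* is permanent and drives a *trigger*.
- The initial *waiting state* reads two external switches. If the first is on, the automaton increments the first counter and returns to waiting. If only the second is on, it starts the machine. Otherwise it stays. The switches are ignored in all other states.

The copy states $(j,j+3)$ and $(j+3,j)$ in succession raise $k_j$ by one. To execute an instruction, the automaton makes the test, if any, and raises all three exponents. It then raises $k_j$ again to increment counter $j$, or raises the other two exponents again to decrement it. Thus an instruction uses at most 11 states and multiplies each register by 4 or 16. If $n-1$ denotes the number of state changes so far, then
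$$\text{every ideal value is at least }X2^{n/6}/16. \tag{3}$$

**The circuit.** The automaton is realized by a cyclic list of $G$ gates, one pass being one round (see the Appendix). Each gate has one or two input wires from gates at most $d$ places earlier in the cyclic order, where $2d<G$. A gate meets at most three wires, and two gates share at most one.

A gate is *enabled* if none of its inputs fired at their latest turn. It fires exactly when it is enabled, with two exceptions. An enabled query gate fires only if the answer is yes. The two switch gates are always enabled, and fire only when we set them on.

Each query, each register and the trigger has one gate, enabled exactly when the automaton poses or drives it. Register gates meet only one wire. The first gate is not a switch.

**Sign vectors.** Take one $\pm1$ variable for each wire. Add private variables so that each gate has exactly three, and add four spare variables $\sigma_1,\dots,\sigma_4$. Index the $p$ hidden neurons by the assignments of all these variables, so that Boolean functions become vectors in $\{\pm1\}^p$.

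Let $H_k$ be the majority of the three variables of gate $k$, and let $\mathbf 1=(1,\dots,1)$. Since $\mathrm{Maj}(a,b,c)=(a+b+c-abc)/2$, we have $H_k\cdot\mathbf 1=0$, and for distinct gates
$$H_k\cdot H_{k'}=p/4\ \text{ if they share a wire},\qquad H_k\cdot H_{k'}=0\ \text{ otherwise}. \tag{4}$$

Let $B_1,\dots,B_p$ be the $p$ monomials in the variables, each multiplied by $\min(\sigma_1,\sigma_2)\min(\sigma_3,\sigma_4)$. They form an orthogonal basis, and the average of each over the spare variables has modulus $1/4$. Define
$$\Omega=\{V:\ v_i>0\text{ for all }i,\ \ |V\cdot B_l|<M\text{ for all }l\},\qquad V_k=\frac Mp(2\cdot\mathbf 1+H_k).$$
Then $V_k\cdot H_k=M$ and $|V_k\cdot B_l|\le\|V_k\|_1/4=M/2$, so $V_k\in\Omega$.

Two neurons are special. Neuron $s$ assigns $+1$ to every variable, so all $H_k$ and $B_l$ equal $+1$ there. Neuron $\rho$ assigns $+1$ only to the private variables of the register gates. At $\rho$, register gates have sign $+1$ and query gates have sign $-1$.

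## 3. Undecidability of the convergence of on-line BP

We first study the output layer. A *word* is a finite sequence of sign vectors. Presenting a letter $H$ means applying the rule for $V$ with some $h\in[-1,1]^p$. The letter is *$\kappa$-accurate* if $\|h-H\|\le\kappa$. In Lemmas 1 and 2, $O(\cdot)$ refers to $\eta\to0$.

**Lemma 1** *Let $V',V''\in\Omega$, and let $\lambda>0$ be sufficiently small in terms of these points. Fix $w\in\mathbb R^p$, $\zeta>0$ and a finite list of extra letters. There are a compact set $\Gamma\subset\Omega$ and constants $C,r_0>0$ such that, for every small $\eta$, some word has the following properties. It consists of the extra letters, once each, and at most $C/\eta$ letters $\pm B_l$, each occurring at least $1/(C\eta)$ times.*

*(a) Suppose it starts at $V'+\eta x$ with $\|x\|\le p$, and $h=H$ for every letter. Then every letter has $a_0<M$, and the word ends within $\eta\zeta$ of $V''+\eta(\lambda x+w)$.*

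*(b) Suppose it starts within $r\le r_0$ of $V'$, and the letters $\pm B_l$ are $\kappa$-accurate with $\kappa\le r_0$. Then these letters fire, $V$ stays in $\Gamma$, and the word ends within $r/2+C(\kappa+\eta)$ of $V''$.*

**Proof** Choose $V_*\in\Omega$ with $\|V_*\|_1<M$ such that $e^{2u_l}$ is irrational for every $u_l=V_*\cdot B_l$. Since $\Omega$ is open and convex, it contains a polygonal path from $V'$ through $V_*$ to $V''$ with edges parallel to the $B_l$.

An edge with direction $H=\pm B_l$ is an orbit of $\dot V=\delta(V\cdot H)H$. The derivative of this flow is diagonal in the basis $(B_l)$. Its $l$th entry is the ratio of the final to the initial value of $\delta(V\cdot H)$, and its other entries are $1$. By (2), a round trip that raises $V\cdot B_l$ by $\Delta$ and lowers it again multiplies the $l$th entry by $e^{-2\Delta}$. Insert short round trips at $V_*$ in every direction, so that the composite flow $\Phi$ satisfies
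$$\Phi(V')=V'',\qquad D\Phi(V')=\lambda I.$$
This is possible for all small $\lambda$, and we take $\lambda\le1/4$.

Replace an edge with flow time $T$ by $\lfloor T/\eta\rfloor$ copies of its letter. These are Euler steps, which approximate the flow and its derivative within $O(\eta)$. Split the resulting word at $V_*$. For bounded $x$, its two halves act as
$$V'+\eta x\mapsto V_*+\eta(A_1x+w_1)+O(\eta^2),\qquad V_*+\eta x\mapsto V''+\eta(A_2x+w_2)+O(\eta^2).$$
Here $A_2A_1=\lambda I$, and $w_1,w_2$ are bounded as $\eta\to0$.

Put the extra letters between the halves. They fire because $\|V_*\|_1<M$, and they add a fixed vector to $x$, up to $O(\eta)$. Follow them by $n_l^+$ letters $B_l$ and $n_l^-$ letters $-B_l$ for each $l$. Up to $O(\eta)$, these add
$$\sum_l\big(n_l^+\delta(u_l)-n_l^-\delta(-u_l)\big)B_l.$$
Such vectors are dense in $\mathbb R^p$, because each $\delta(u_l)/\delta(-u_l)$ is irrational. The correction needed to obtain the total translation $w$ lies in a bounded set. Hence finitely many choices of $(n_l^\pm)$ suffice for the accuracy $\zeta$, and (a) follows.

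For (b), the inserted letters are bounded in number and move $V$ by $O(\eta)$. Inaccuracy changes the vector fields by $O(\kappa)$. By Gronwall's inequality, the iterates stay within $C(\kappa+\eta)$ of the exact flow from their starting point. For small $r_0$ they therefore stay in a compact neighborhood of the path in $\Omega$, on which the letters $\pm B_l$ fire. Finally, $\|\Phi(V)-V''\|\le\|V-V'\|/2$ near $V'$. □

The training set will contain three kinds of patterns, each with a nominal sign vector:

- one *gate pattern* for each $H_k$;
- one *steering pattern* for each of the vectors $\pm B_l$;
- two *clock patterns* for each neuron $i$, namely $D_i^+$ with sign vector $\mathbf 1$, and $D_i^-$ with sign $+1$ at $i$ and $-1$ elsewhere.

A pattern $U$ with sign vector $H$ is *$K$-saturated at $i$* if the $i$th entry of $H$ times $a_i(U)$ is at least $K$.

**Lemma 2** *There are a compact set $\Gamma\subset\Omega$ and constants $C,K_0$ with the following property. For every small $\eta$ there are a number $K\ge K_0$, a nonempty open set of initial vectors $V$, and, for each setting of the switches, a sequence of patterns called a round. A round has at most $C/\eta$ terms. It contains each gate and clock pattern once, and each steering pattern at least $1/(C\eta)$ times. In any succession of rounds:*

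*(a) Suppose the presented patterns have so far been $K$-saturated at every neuron, except possibly the query patterns at $\rho$. Then the clock patterns fire, and the gates follow the circuit from the waiting state. An enabled query fires if $a_\rho\le-K$, and does not fire if $a_\rho\ge0$.*

*(b) As long as the steering patterns are $K_0$-saturated at every neuron, they fire and $V\in\Gamma$.*

**Proof** Number the successive turns of the gates by $k$, extending $H_k$ and $V_k$ periodically. Let $\beta_k\in\{0,1\}$ record whether gate $k$ fires. Before the first round, prescribe bits that encode the waiting state. Fix $\lambda\le1/17$ small enough for all pairs $(V_k,V_{k+1})$ in Lemma 1, and put
$$q_k=\sum_{l\ge1}\lambda^l\beta_{k-l}H_{k-l},\qquad\gamma=\lambda^d/8.$$
If an input of gate $k$ fired, then $q_k\cdot H_k\ge2\gamma p$ by (4). Otherwise only terms with $l\ge G-d>d$ contribute, so
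$$0\le q_k\cdot H_k\le\frac{p\lambda^{d+1}}{1-\lambda}\le\frac{\gamma p}2.$$

Let $\gamma_k=-\gamma$ for a switch that is off, and $\gamma_k=\gamma$ otherwise. Between gates $k$ and $k+1$, insert the word of Lemma 1 from $V_k$ to $V_{k+1}$ with
$$w=\delta(M)(\lambda\gamma_kH_k-\gamma_{k+1}H_{k+1}),\qquad\zeta=\delta(M)\gamma/16.$$
The clock patterns are the extra letters of one such word in each round. We claim that just before gate $k$,
$$V=V_k+\eta\delta(M)(q_k-\gamma_kH_k+e_k),\qquad\|e_k\|\le\gamma/4. \tag{5}$$
This holds initially for an open set of $V$.

Assume (5), and first take exact letters. Then $(V\cdot H_k-M)/(\eta\delta(M)\gamma p)$ is bounded. It is at most $-1/4$ if the gate is enabled and is not a switch set off, and at least $3/4$ otherwise. So the gate behaves correctly, and firing adds $\eta\delta(M)H_k+O(\eta^2)$ to $V$.

For a query, let the $\rho$th entry of $h$ be arbitrary. Then $a_0=V\cdot H_k+v_\rho(1+f(a_\rho))$, where $v_\rho\ge M/(2p)$. A disabled query does not fire. An enabled one fires if $a_\rho$ is sufficiently negative, and does not fire if $a_\rho\ge0$. Whenever it fires, $1+f(a_\rho)=O(\eta)$, so it too adds $\eta\delta(M)H_k+O(\eta^2)$.

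Since $q_{k+1}=\lambda(q_k+\beta_kH_k)$, Lemma 1(a) gives (5) at the next gate, with
$$\|e_{k+1}\|\le\lambda\gamma/4+\gamma/16+O(\eta)\le\gamma/8.$$
For fixed $\eta$, there are finitely many words and all these inequalities have room to spare. They therefore persist when the letters are sufficiently accurate. This determines $K$ and proves (a).

For (b), a gate moves $V$ by at most $2\eta\sqrt p$. Take $r_0$ common to all the words, and $\kappa$ small but independent of $\eta$. By Lemma 1(b) and induction, $V$ is within $r_0/2$ of $V_k$ before every gate $k$. The choice of $\kappa$ determines $K_0$. □

We now define the patterns through their inner products. Write $R_0,\dots,R_5$ for the patterns of the register gates, $P$ for that of the trigger, and $Y$ for the steering pattern of $-B_1$. Call a pattern *negative* or *positive* according to its nominal sign at $s$. The negative patterns are those of the $-B_l$ and the $D_i^-$ with $i\ne s$.

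Let $L$ be a large integer. All patterns lie in a space with basis $E_1,\dots,E_p,R_0,\dots,R_5,P,Y$, where
$$E_i\cdot E_i=1,\quad E_i\cdot E_{i'}=\tfrac12\ \ (i\ne i'),\quad R_j\cdot R_j=P\cdot P=L,\quad P\cdot Y=6L,\quad Y\cdot Y=37L.$$
The other products among $R_j,P,Y$ are zero.

For every pattern $U$ other than the $D_i^+$, let $U\cdot E_i$ be three times the nominal sign of $U$ at $i$, with these exceptions:
$$\begin{gathered}U\cdot E_\rho=0\ \text{ for register and query patterns},\qquad P\cdot E_s=\tfrac1{10},\\ D_i^-\cdot E_i=1,\qquad U\cdot E_s=-6\ \text{ for negative }U\ne Y.\end{gathered}$$
If such a pattern is not in the basis, its products with $R_j,P,Y$ are zero, except that
$$\begin{gathered}U\cdot R_j=2L,\quad U\cdot R_{j'}=-L\quad\text{for the query }(j,j'),\\ U\cdot P=12L,\quad U\cdot Y=74L\quad\text{for negative }U\ne Y.\end{gathered}$$
Finally put $Z_i=E_i-D_i^-$ and $D_i^+=E_i+Z_i$. Then $Z_i\cdot E_i=0$, and $\|Z_i\|\ge3$ because $Z_i\cdot E_{i'}\ge3$ for $i'\ne i$.

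The parameters will be chosen in the order $L,\eta,X$. From now on we use the following conventions.

- $C_*$ denotes constants independent of $L,\eta,X$ and of the run.
- Constants in $O(\cdot)$ may depend on $L$ and $\eta$, but not on $X$, the run or the time.
- $o(\cdot)$ refers to $X\to\infty$, with the same uniformity.

**Lemma 3** *For large $L$ these patterns exist, can be given rational coordinates, and are linearly separable. For negative $U\ne Y$, the vector $\bar U=U-2Y$ is orthogonal to $E_s,P,Y$. Moreover, $\|\bar U\|,\|Z_s\|\le C_*$, and $U\cdot U'\ge L$ for all negative $U,U'$.*

**Proof** The block of the $E_i$ in the Gram matrix has least eigenvalue $1/2$. The other diagonal block is $L$ times a fixed positive definite matrix, and the remaining entries are bounded. So the least eigenvalue is at least $1/4$ for large $L$. Rational diagonalization and the four-square theorem realize this matrix by rational vectors in $\mathbb R^m$, with $m=4(p+8)$. The other patterns are rational combinations of these vectors.

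The orthogonality follows from the definitions. The products of $\bar U$ and $Z_s$ with the basis are bounded independently of $L$, and hence so are their norms. For negative $U,U'\ne Y$ we get $U\cdot U'=148L+\bar U\cdot\bar U'\ge L$. Products with $Y$ were prescribed.

The vector $A=E_s+P/(2L)$ is orthogonal to every negative pattern. For $i\ne s$,
$$A\cdot D_i^+=2A\cdot E_i\ge1-3/L.$$
Its products with the other positive patterns are at least $1/2$. Since $P\cdot U>0$ for negative $U$, adding a small positive multiple of $P$ to $A$ gives a separating vector. □

We take $L\ge100$ and write the hidden weights as
$$W_i=x_iE_i+y_iZ_i+F_i\ \ (i\ne\rho),\qquad W_\rho=x_\rho E_\rho+y_\rho Z_\rho+F_\rho+\frac1L\sum_jc_jR_j. \tag{6}$$
An increment $\alpha D_i^\pm$ of $W_i$ adds $\alpha$ to $x_i$ and $\pm\alpha$ to $y_i$. An increment $\alpha R_j$ of $W_\rho$ adds $L\alpha$ to $c_j$. All other increments go into $F_i$.

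Initially, let the $c_j$ have their ideal values with $k_0=k_2=0$ and some $k_1\ge0$. Let $x_i=\tau_0:=X4^{k_1}$, $y_i=0$ and $\|F_i\|\le1/2$, and take $V$ as in Lemma 2. Put
$$t=e^{2\tau_0}+(\text{number of completed rounds}),\qquad\tau=\tfrac12\log t.$$
While $V\in\Gamma$, (2) shows that the coefficient $\alpha$ of $U$ in an update of $W_i$ satisfies
$$C_*^{-1}\eta e^{-2|a_i|}\le\alpha\le C_*\eta e^{-2|a_i|}. \tag{7}$$

**Lemma 4** *Let $X$ be large. Until the halting state is entered, the hypothesis of Lemma 2(a) holds, the counters are simulated correctly, and*
$$\begin{gathered}\|F_i\|\le1\ \ (i\ne\rho),\qquad\|F_\rho\|=O(n),\qquad y_i=O(n),\qquad|y_s|\le C_*,\\ x_i=\tau+O(n),\qquad c_j\le\tau+O(n).\end{gathered} \tag{8}$$
*Every copy state is left. The driven register then has a value $c$ equal to $1+o(1)$ times its ideal value, and the state has lasted at most $e^{3c}$ rounds.*

**Proof** We use induction on the steps. The constants in (8) are obtained below in the order $F,y,x,c$, and none depends on $X$. By (3) and the induction hypothesis, $n=o(c_j)$ for all $j$, and hence $n=o(\tau)$.

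*Saturation.* If $U$ is neither a register nor a query pattern, then $|U\cdot R_j|\le6$. Thus (6) and (8) show that every pattern is $2\tau$-saturated at every neuron, with these exceptions:
$$\begin{gathered}a_i(D_i^\pm)=x_i\pm y_i\|Z_i\|^2+F_i\cdot D_i^\pm,\qquad a_s(P)=\tau/10+O(n),\\ a_\rho(R_j)=c_j+O(n),\qquad a_\rho(U)=2c_j-c_{j'}+O(n)\ \text{ for the query }(j,j').\end{gathered} \tag{9}$$
So Lemma 2 applies. Each increment of $x_i$, $y_i$ or $c_j$ is $o(1)$.

*The vectors $F_i$.* By (7), the $2\tau$-saturated cases contribute $O(t^{-2})$ per round, and $o(1)$ in total. The trigger has not fired. A firing query changes $F_\rho$ by $O(1)$ and causes a state change, so this has happened at most $n$ times. This gives the bounds on $F_i$.

*The numbers $y_i$.* Let $\alpha^\pm$ be the coefficients of $D_i^\pm$ in one round, and let $y_i$ be taken at its start. By (7) and (9),
$$\log(\alpha^+/\alpha^-)=-4\|Z_i\|^2y_i+O(n).$$
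The round changes $y_i$ by $\alpha^+-\alpha^-$. This is directed towards zero once $|y_i|$ exceeds a constant multiple of $n$, so $y_i=O(n)$. For $i=s$ the error term is at most $C_*$, because $\|F_s\|\le1$, $\|Z_s\|\le C_*$, and $\eta$ cancels in the ratio. Hence $|y_s|\le C_*$.

*The numbers $x_i$ and $c_j$.* A round increases $x_i$ by $e^{-2x_i+O(n)}$, so it increases $e^{2x_i}$ by $e^{O(n)}$. Since $n$ is nondecreasing, summation gives $x_i=\tau+O(n)$. In the same way, a firing of $R_j$ increases $e^{2c_j}$ by $e^{O(n)}$. This happens at most once per round, and $c_j\le\tau_0$ initially. So $c_j\le\tau+O(n)$.

*The simulation.* A copy state $(j,j')$ begins with $c_{j'}=(\frac12+o(1))c_j$. While it lasts, $n$ and $c_j$ are constant, and $c_{j'}$ grows by $e^{-2c_{j'}+O(n)}$ per round. By (9) and Lemma 2(a), it ends with
$$c_{j'}=2c_j+O(n),$$
after at most $e^{3c_{j'}}$ rounds. By (3), the relative errors of all copies add up to
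$$O\Big(X^{-1}\sum_n n2^{-n/6}\Big)=o(1).$$
Consequently, in a test of counter $j$, the quantity $2c_0-c_j$ is $(1+o(1))c_0$ if the counter is zero, and at most $-(2-o(1))c_0$ otherwise. Every test is therefore answered correctly. □

It remains to show that halting makes the network learn. The trigger will push the values $a_s(U)$ of all negative patterns up towards zero together.

**Lemma 5** *Let $X$ be large. Suppose the halting state is entered, and fix $t$ and $\tau$ at their values at that moment. At some later step, $V\in\Gamma$ and*
$$a_s(U)\ge-K_3\ \text{ for negative }U,\qquad a_s(U)\ge\tau/20\ \text{ for positive }U, \tag{10}$$
*where $K_3\ge1$ is independent of $L,\eta,X$.*

**Proof** Let $W_s^*$ be the value of $W_s$ at that moment. Afterwards write
$$W_s=W_s^*+z_PP+z_YY+\sum_Uz_UU+F.$$
The sum runs over the negative patterns other than $Y$, and $F$ collects the increments from positive patterns other than $P$. Put $z=\sum_Uz_U$ and
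$$g=(W_s-F)\cdot Y=-(3+o(1))\tau+6Lz_P+37Lz_Y+74Lz. \tag{11}$$
While $V\in\Gamma$, all coefficients are nonnegative and $g$ is nondecreasing. We show by induction that $z\le1$ and $\|F\|\le1/\|Y\|$ until $g$ reaches a level $-K_1$ chosen below.

Under these bounds, (8) and Lemma 3 give
$$|a_s(Y)-g|\le1,\qquad|a_s(U)-2g|\le C_*\ \text{ for negative }U\ne Y. \tag{12}$$
Indeed, $a_s(U)=2a_s(Y)+\bar U\cdot W_s$, and $\bar U$ is orthogonal to $E_s,P,Y$. Choose an integer $K_1\le C_*$ so large that the negative patterns are $K_0$-saturated at $s$ when $g<-K_1$. Choose $K_2\ge K_1$, depending on $\eta$, so that they are $K$-saturated when $g<-K_2$.

We follow the run up to the first step with $g\ge-K_1$. Throughout, $g\le O(1)$, so (11) gives $6Lz_P+37Lz_Y\le(3+o(1))\tau$. It follows that
$$\tau/20\le a_s(P)\le0.61\tau,\qquad a_s(U)\ge0.9\tau\ \text{ for all other positive }U. \tag{13}$$
The first assertion comes from $a_s(P)=x_s/10+Lz_P+6Lz_Y+O(1)$. For $D_i^+$ with $i\ne s$, use $a_s(D_i^+)=2W_s\cdot E_i-a_s(D_i^-)$, together with (12) and
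$$W_s\cdot E_i\ge\tau/2-3(z_P+z_Y)-o(\tau).$$
For the remaining positive patterns, $U\cdot E_s\ge1$, $U\cdot P\ge0$ and $U\cdot Y\ge-6$, which suffices.

*The stage $g<-K_2$.* Lemma 2(a) applies as long as the other hidden weights have moved by at most $1$. The trigger then fires in every round, and no register or query pattern fires. By (7) and (13), each round raises $g$ by at least $t^{-0.65}$. So this stage lasts at most $t^{0.7}$ rounds. Each round changes $F$ and the other hidden weights by $O(t^{-0.9})$. Their total changes are thus $o(1)$, as required.

*The stage $-K_2\le g<-K_1$.* The gates may now malfunction, so we use Lemma 2(b) instead. The pattern $Y$ fires in every round, and raises $g$ by a positive amount bounded below independently of $X$. So this stage has $O(1)$ steps. The other hidden weights move by $O(1)$, which leaves the steering patterns saturated at those neurons. By (13), $F$ changes by $o(1)$.

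*The bound on $z$.* For an integer $k\ge K_1$, consider the steps with $-k-1\le g<-k$. A whole round of such steps contains at least $1/(C_*\eta)$ firings of $Y$. By (7) and (12), it raises $g$ by at least $e^{-2k}/C_*$. Hence there are at most $C_*e^{2k}/\eta$ such steps. By (7) and (12) again, each adds at most $C_*\eta e^{-4k}$ to $z$. Therefore
$$z\le C_*\sum_{k\ge K_1}e^{-2k}\le1/2,$$
provided that $K_1$ was chosen large enough, independently of $L$ and $\eta$.

This closes the induction. At the first step with $g\ge-K_1$, (12) and (13) give (10). □

**Lemma 6** *If $L$ is large, independently of $\eta$, and $X$ is large, then every run that reaches the situation of Lemma 5 converges finitely.*

**Proof** Let $v_*=\min_\Gamma v_s>0$ and $\theta_*=\min(1,v_*/2)$. We require $\eta\le\min(1,v_*/8)$ and
$$\frac{K_3+2}{\theta_*f'(K_3+1)L}\le\frac{v_*}4. \tag{14}$$
Let $T$ be the sum of $\eta\delta(a_0)$ over the subsequent updates. Since $a_0\le M$ at an update, (1) gives
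$$\|V\|^2\le C_*+2(M+p)T. \tag{15}$$
Choose $T_0$ so that, for $T\ge T_0$, the number $f(1)(T-v_*)$ exceeds the square root of the right side of (15).

Suppose that there are infinitely many updates. While $T<T_0$, the vector $V$ is bounded and $\delta(a_0)$ is bounded below. So $T$ reaches $T_0$ after $O(1)$ updates, during which $W_s$ moves by $O(1)$. The positive patterns therefore keep $a_s\ge\tau/30$. Their updates change $a_s(U)$ by at most $1$ in total, for each negative $U$.

As long as $v_s\ge v_*/2$, an update on a negative pattern raises $a_s(U)$ for every negative $U$, by Lemma 3. Call an update *bad* if its pattern has $a_s<1$. That pattern is negative and has $a_s\ge-K_3-1$. So a bad update raises all these values by at least
$$\eta\delta(a_0)\,\theta_*f'(K_3+1)L.$$
After a total rise of $K_3+2$, no update is bad. By (14), the bad updates contribute at most $v_*/4+2\eta\le v_*/2$ to $T$. Hence
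$$v_s\ge v_*/2+f(1)\max(0,\,T-v_*/2).$$
This maintains the condition $v_s\ge v_*/2$. When $T$ reaches $T_0$, it gives $v_s>\|V\|$ by (15), which is impossible. □

We can now state the main result.

**Theorem** *Let $\varepsilon\in(0,1)$, and let $\mathcal S\subset\mathbb N$ be recursively enumerable. There are a tanh network with one hidden layer, a finite linearly separable training set with rational entries, and $\eta_0>0$ with the following property.*

*For every $\eta\in(0,\eta_0]$ there are a radius $r>0$ and a computable sequence of pairs $(\Theta_N,\omega_N)$. Here $\Theta_N$ is a rational weight configuration, and $\omega_N$ is a finite list, with repetitions, containing every pattern. Start either version of (1) within distance $r$ of $\Theta_N$, and present $\omega_N$ periodically.*

*(a) If $N\in\mathcal S$, the run converges finitely.*

*(b) If $N\notin\mathcal S$, the run makes infinitely many updates. Moreover, $V$ stays in a compact subset of the open positive orthant, every $\|W_i\|$ tends to infinity, and $\liminf\mathcal E\ge1$.*

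*The sequence can be chosen so that $\omega_N$ does not depend on $N$, or so that $\Theta_N$ does not depend on $N$. For nonrecursive $\mathcal S$, finite convergence is thus undecidable both from the initial weights alone and from the order alone.*

**Proof** Fix $L$ as in Lemmas 3 and 6, and $\eta_0$ as in Lemmas 2 and 6. This fixes the training set. Given $\eta\le\eta_0$, fix a sufficiently large $X$. Choose a rational $V$ and $r\le1/2$ such that the ball of radius $r$ about $V$ lies in the open set of Lemma 2. Let $\omega_{\rm inc}$, $\omega_{\rm go}$ and $\omega_{\rm wait}$ be the rounds with only the first switch on, only the second on, and neither on.

For a fixed order, take $\omega_N=\omega_{\rm go}$. Let $\Theta_N$ consist of $V$ and the initial weights (6) with $k_1=2^N$ and $F_i=0$.

For fixed initial weights, take $k_1=0$ and $F_i=0$, and put
$$\omega_N=\big(\omega_{\rm inc}\,\omega_{\rm wait}^{\ell_N}\big)^{2^N}\omega_{\rm go}.$$
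During the first $2^N$ increments the registers stay below $2X16^{2^N}$. Lemma 4 therefore supplies a computable $\ell_N$ for which each increment is finished before the next $\omega_{\rm inc}$ or $\omega_{\rm go}$. After the first $\omega_{\rm go}$, the switches are ignored.

In both cases the machine starts with counters $(2^N,0)$. If it halts, Lemmas 4–6 give (a).

Otherwise Lemma 4 applies forever. The clock patterns fire in every round, $V$ stays in $\Gamma$, and
$$\|W_i\|\ge W_i\cdot E_i=\tau+O(n)\to\infty.$$
The hidden outputs on the steering patterns of $B_1$ and $-B_1$ tend to these two vectors. So the two network outputs have sum tending to zero. Since $\frac12(1-u)^2+\frac12(1+u)^2\ge1$, we obtain $\liminf\mathcal E\ge1$. □

**Corollary** *Take $\mathcal S$ nonrecursive, and use the fixed order of the Theorem.*

*(a) No computable function of rational initial weights bounds the number of updates on all finitely convergent runs. The same is true of $\min_i\max_k\|W_i^k\|$, where $k$ runs over the training steps.*

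*(b) If $\varepsilon$ and $\eta$ are rational, the probability of finite convergence from independent standard Gaussian initial weights is not a computable real number.*

**Proof** Suppose the machine halts after $l$ instructions. The run from $\Theta_N$ makes at least $l$ updates. By Lemma 4, every $\|W_i\|$ reaches at least $4^l$. Either computable bound would bound $l$, and so decide $\mathcal S$. This proves (a).

For (b), prescribe which of finitely many presentations cause updates. The next value of $a_0$ is then a real analytic function of the initial weights. It is not identically $M$: if every $W_i$ is a separating vector and $V=c\mathbf 1$ with $c\to\infty$, the prescribed updates tend to zero and $a_0\to\infty$. Hence, almost surely, no step has $a_0=M$.

The initial weights whose runs converge finitely without such an equality form an open set. Interval arithmetic enumerates rational boxes whose union is this set. We now use the standard argument for halting probabilities [13]. Let $b_N>0$ be a computable lower bound for the Gaussian measure of the open ball of radius $r$ about $\Theta_N$, with $r$ taken rational. If the probability of convergence were computable, we could enumerate boxes until the measure still missing was less than $b_N$. By the Theorem, $N\in\mathcal S$ exactly when one of these boxes meets that ball. This would decide $\mathcal S$. □

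**Remark 1** In case (b) of the Theorem, the positivity assumption of [4] holds for the whole run. Its boundedness assumption therefore cannot be dropped, and no algorithm can check it. Other values of the hidden rate $\mu$ are covered by rescaling, since $(\mu,U,W_i)\mapsto(\mu/c^2,cU,W_i/c)$ preserves all outputs.

**Remark 2** The training set is independent of $\eta$, so $\eta\max_U\|U\|^2$ can be arbitrarily small. The order does depend on $\eta$, and the network is very wide. The proof assumes exact arithmetic after initialization. It does not cover independent random sampling of the patterns.

## Appendix: The circuit

Encode the states of the automaton by $b$ bits. Use NOR gates with two inputs and one output, and NOT gates with one input and at most two outputs. These compute every Boolean function, and trees of NOT gates copy signals.

From the state bits, compute the negation of the condition for each query, each register and the trigger. Feed each negation to its own gate. Feed the constant $0=\mathrm{NOR}(x,\mathrm{NOT}\,x)$ to the two switch gates. Then compute the next state from the old state and the outputs of the query and switch gates. List these gates in topological order.

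Append an even number of layers, each consisting of $b$ NOT gates, which carry the new state to the beginning of the next round. The maximal wire length $d$ is bounded independently of the number of layers. With enough layers, $2d<G$. The initial bits in Lemma 2 encode the waiting state in the last layer and are zero elsewhere.
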